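# NASH EQUILIBRIA OF SEQUENTIAL GAMES IN TIME NEARLY LINEAR IN THE COST OF A BEST RESPONSE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a deterministic gradient scheme that finds an $\epsilon$-equilibrium of a normalized two-player zero-sum game in $\tilde O(mh^2/\epsilon)$ operations whenever best responses are computed by circuits of $m$ sum and max gates and depth $h$. Every sequential game has such circuits of linear size and logarithmic depth. For card and dice games they can be polynomially smaller than the game tree. The scheme combines a separable prox function with a separate clock for each coordinate.

## 1. Introduction

The equilibria of a two-player zero-sum sequential game are the saddle points of a bilinear function over two polytopes, called complexes [23]. Hoda, Gilpin and Peña [11, Theorem 4.1] constructed *nice* prox functions for complexes, that is, strongly convex functions whose subproblems are easy to solve. Nesterov's method [18] then finds an $\epsilon$-equilibrium in $O(1/\epsilon)$ iterations, each linear in the size $N$ of the sequence form. The hidden constant grows with the game.

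Later work reduced this constant [14, 8, 9, 7]. For payoffs in $[-1,1]$, the resulting bound is
$$O\Big(N\sqrt{\ln|\mathcal V_1|\,\ln|\mathcal V_2|}\,/\epsilon\Big) \tag{1}$$
operations, where $\mathcal V_i$ is the set of reduced pure strategies of player $i$. The quantity $\ln|\mathcal V_i|$ can be of order $N$. Soleymani et al. [22] proved that, on every complex, it is the best possible ratio of diameter to strong convexity for a prox function that must handle all reward vectors. Nearly linear time at rate $1/\epsilon$ is known for special domains, such as two simplices [17, 18] or a box and a simplex [20].

We improve the theorem of [11] in both scope and running time. Our prox function is defined for any polytope over which linear functions are maximized by a circuit of sum and max gates. The running time is governed by that circuit rather than by the game tree (Theorem 4.1). For payoffs in $[-1,1]$ this has three consequences, where $\tilde O$ hides polylogarithmic factors in the size.

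- A poker game with $n_{\rm pub}$ public histories and $n_{\rm hand}$ private hands is solved in $\tilde O(n_{\rm pub}n_{\rm hand}/\epsilon)$ operations. Its tree has of the order of $n_{\rm pub}n_{\rm hand}^2$ leaves. Even with the fast gradient evaluation of [12], the analogue of (1) is at least of order $n_{\rm pub}n_{\rm hand}^2/\epsilon$.
- Every sequential game, of any depth, is solved in $O(N\log N+K\log^5N/\epsilon)$ operations. Here $K\le N$ is an effective number of leaves, which can be polynomially smaller than $N$.
- Games whose strategy spaces are given by shallow acyclic graphs, as in team games [24], are solved in time nearly linear in the size of the graphs, again at rate $1/\epsilon$.

The closest algorithmic precedent is Lazy-CFR [26]. It postpones the update at an information set until enough reach probability has accumulated, and it converges at rate $1/\epsilon^2$. Randomized coordinate methods for matrix games appear in [5]. Factored payoff matrices were used in [25, 10] to shrink linear programs and to make gradients cheaper. We credit the other ingredients where they are used.

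Section 2 introduces circuits, and Section 3 analyzes a gradient scheme in which each coordinate is updated at its own pace. The prox function is built in Section 4. Section 5 derives the three bounds above.

## 2. Sequential games

**2.1. Sequence form.** We assume perfect recall and follow the notation of [11]. Let $S$ be a player's set of sequences. Let $\iota(s)$ be the set of that player's information sets that directly follow $s$, and let $u^+$ be the set of sequences ending with a choice at $u$. The player's *complex* is
$$Q=\Big\{x\in\mathbb R_+^S:\ x(\emptyset)=1,\ \ x(s)=\sum_{s'\in u^+}x(s')\ \text{ for all } s\in S,\ u\in\iota(s)\Big\}.$$
The entry $A_{st}$ of the payoff matrix is the sum of payoff times chance probability over the leaves with sequences $(s,t)$. We set $N=|S_1|+|S_2|+\operatorname{nnz}(A)$. A pair $(\bar x,\bar y)\in Q_1\times Q_2$ is an *$\epsilon$-equilibrium* if $\langle x,A\bar y\rangle-\langle\bar x,Ay\rangle\le\epsilon$ for all $(x,y)\in Q_1\times Q_2$.

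Arithmetic operations, comparisons, square roots, exponentials and logarithms of reals are counted at unit cost.

**2.2. Circuits.** A *circuit* on a finite set $J$ is an acyclic network with three kinds of gates:

- one *input gate* for each $j\in J$, holding a real number $q_j$;
- *sum gates*, which take a combination of at most two arguments with fixed positive coefficients (the empty sum is $0$);
- *max gates*, which take the larger of two distinct arguments.

Each gate is an argument of at most two gates, and every gate leads to the *output gate* $o$. The *height* $\operatorname{ht}(g)$ is the number of gates on a longest path ending at $g$, and the *depth* is $\operatorname{ht}(o)$. A gate is *above* $j$ if it is the input gate $j$ or can be reached from it.

A max gate has two *branches*, one for each argument. Every other gate has a single branch containing all its arguments. We write $e\in g$ when $e$ is a branch of $g$. Let $\gamma(e,k)$ be the coefficient of gate $k$ in the branch $e$. It is $1$ for the argument of a max branch, and $0$ if $k$ does not occur in $e$.

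For a vector $\varphi$ indexed by branches put $\varphi(g)=\sum_{e\in g}\varphi_e$, and define the matrix $E$ by
$$(E\varphi)_g=\varphi(g)-\sum_e\gamma(e,g)\varphi_e .$$
Let $\delta$ be the unit vector at $o$. The set of *flows* and the *strategy polytope* of the circuit are
$$P=\{\psi\ge0:E\psi=\delta\},\qquad X=\{(\psi(j))_{j\in J}:\psi\in P\}.$$
This is the usual polyhedral description of a dynamic program [16].

A *rule* $\pi$ assigns to each gate a probability distribution on its branches. A vector $\varphi\geq 0$ *follows* $\pi$ if $\varphi_e=\pi_e\varphi(g)$ whenever $e\in g$. Every nonnegative vector follows some rule. Exactly one flow $\psi^\pi$ follows $\pi$, and it is computed in one pass starting at $o$.

For a vector $r$ indexed by gates, define recursively
$$V_g(\pi,r)=r_g+\sum_{e\in g}\pi_e\sum_k\gamma(e,k)V_k(\pi,r),\qquad \operatorname{val}_g(r)=r_g+\max_{e\in g}\sum_k\gamma(e,k)\operatorname{val}_k(r).$$
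We extend $q\in\mathbb R^J$ by zero to the other gates. Then $\operatorname{val}_g(q)$ is the value of $g$ on input $q$.

**Lemma 2.1.** *Consider a circuit of depth at most $h$.*

(a) *If $\varphi$ follows $\pi$, then $\langle E\varphi,V(\pi,r)\rangle=\sum_g r_g\varphi(g)$. In particular $V_o(\pi,r)=\sum_gr_g\psi^\pi(g)$.*

(b) *We have $\operatorname{val}(r)=V(\pi,r)$ for some rule, and $\operatorname{val}_o(r)=\max_{\psi\in P}\sum_gr_g\psi(g)$. Every rule satisfies $|V_g(\pi,r)|\le\operatorname{val}_g(|r|)$.*

(c) *If $r\ge0$ and $\psi\in P$, then $\sum_g\psi(g)\operatorname{val}_g(r)\le h\operatorname{val}_o(r)$.*

*Proof.* For $e\in g$ we have $(E^T\nu)_e=\nu_g-\sum_k\gamma(e,k)\nu_k$. When $\nu=V(\pi,r)$, the $\pi$-average of these numbers at $g$ is $r_g$. This gives (a).

Induction on the height gives $|V(\pi,r)|\le\operatorname{val}(|r|)$ and $V(\pi,r)\le\operatorname{val}(r)$. The second inequality is an equality for a rule that selects maximizing branches. With (a), this gives (b).

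For (c) take $\nu_g=\operatorname{ht}(g)\operatorname{val}_g(r)$. Arguments of $g$ have height at most $\operatorname{ht}(g)-1$, so $(E^T\nu)_e\ge\operatorname{val}_g(r)$ for $e\in g$. Taking the inner product with $\psi$ finishes the proof. □

By (b), the circuit computes the best-response value $\max_{x\in X}\langle q,x\rangle$.

**Example 1.** Suppose a player chooses between $a$ and $b$, and after $b$ chooses between $c$ and $d$. The circuit
$$q_\emptyset+\max\{q_a,\ q_b+\max\{q_c,q_d\}\}$$
has that player's complex as its strategy polytope. Its rules are the behavioral strategies. □

A *circuit game* consists of two circuits on the same set $J$, with strategy polytopes $X$ and $Y$, and a nonzero vector $a\in\mathbb R^J$. It is the problem
$$\max_{x\in X}\ \min_{y\in Y}\ \sum_{j\in J}a_jx_jy_j,$$
and its $\epsilon$-equilibria are defined as before. Objects belonging to the second circuit carry a prime, and $\circ$ denotes the coordinatewise product.

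## 3. Local clocks

Let $M$ be a skew-symmetric $n\times n$ matrix with $n\ge3$ and no zero row, and let $F(w)=b+Mw$. Fix weights $p\in\mathbb R^n_{>0}$ and a radius $R>0$. Define
$$\Omega=\{u\ge0:\langle p,u\rangle\le R\},\qquad D(u,z)=\sum_ip_i\Big(u_i\ln\frac{u_i}{z_i}-u_i+z_i\Big).$$
Our prox function is $d(u)=D(u,z^0)$, where $z^0_i=R/(np_i)$. For $u\in\Omega$ we have $u_i/z_i^0\le n$, and so
$$0\le d(u)\le\langle p,u\rangle(\ln n-1)+R\le R\ln n. \tag{2}$$

The scheme runs in continuous time. It keeps a state $z$ and a snapshot $\hat z$, both starting at $z^0$, and clocks $c_i$ starting at $0$. The snapshot determines
$$\lambda_i=|b_i|+\sum_k|M_{ik}|\hat z_k,\qquad \hat f=F(\hat z),\qquad w_i=\hat z_i\Big(1-\frac{\hat f_i}{\lambda_i}\Big),\qquad f=F(w). \tag{3}$$
The state and the clocks evolve according to
$$\dot z_i=-z_if_i/p_i,\qquad \dot c_i=\lambda_i/p_i. \tag{4}$$
When $c_i$ reaches $1/2$, coordinate $i$ is *refreshed*: we set $\hat z_i:=z_i$ and $c_i:=0$. Ties are processed in any order. The output at time $T$ is $\bar w=\frac1T\int_0^Tw\,dt$.

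The quantities in (3) are constant between refreshes, so the process can be simulated exactly (Appendix A). The point $w$ is an extragradient step, as in [17], with diagonal step sizes in the spirit of [19]. Local time steps driven by a priority queue are familiar from numerical integration [15].

**Theorem 3.1.** *Suppose each row of $M$ has at most $\Delta$ nonzero entries, and that for some $L>0$:*

(i) *$|M_{ik}|\le Lp_ip_k$ for all $i,k$, and $\sum_i|b_i|/p_i\le LR$;*

(ii) *some $u^*\in\Omega$ satisfies $F(u^*)\ge0$ and $\langle b,u^*\rangle=0$.*

*Let $T=R\ln n/\epsilon$. Then at most $24\Delta LR^2\ln^2n/\epsilon$ refreshes occur by time $T$, the output is nonnegative, and*
$$\langle F(\bar w),\bar w-u\rangle\le\epsilon\quad\text{for all }u\in\Omega .$$
*For constant $\Delta$, the simulation costs $O(n)$ operations plus $O(\log n)$ per refresh.*

*Proof.* Since $|\hat f_i|\le\lambda_i$, we have $0\le w\le2\hat z$ and hence $|f_i|\le2\lambda_i$.

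*Step 1: the gain from the extragradient step.* Fix a time. Put $\|v\|^2=\sum_i\hat z_iv_i^2/\lambda_i$, and note that $f-\hat f=M(w-\hat z)$. Skew-symmetry gives $\langle f-\hat f,w-\hat z\rangle=0$. Therefore
$$\langle f,w-\hat z\rangle=-\|\hat f\|^2,\qquad \|f\|^2=\|\hat f\|^2+\|f-\hat f\|^2 .$$
By the Cauchy–Schwarz inequality,
$$(f_i-\hat f_i)^2\le\lambda_i\sum_k|M_{ik}|\hat z_k\hat f_k^2/\lambda_k^2 .$$
Multiply by $\hat z_i/\lambda_i$, sum over $i$, and use $\sum_i|M_{ik}|\hat z_i\le\lambda_k$. This yields $\|f-\hat f\|^2\le\|\hat f\|^2$, and consequently
$$\langle f,w-\hat z\rangle\le-\frac12\sum_i\frac{\hat z_if_i^2}{\lambda_i}. \tag{5}$$

*Step 2: the loss from an outdated snapshot.* Let $I$ be a time interval that starts at time $0$ or at a refresh of $i$, and has no refresh of $i$ in its interior. Then $\int_I\lambda_i/p_i\le1/2$. Hence $\theta=\int_If_i/p_i$ satisfies $|\theta|\le1$, and $z_i=\hat z_i\exp(-\theta)$ at the end of $I$. In particular $\hat z\le\exp(1)z$ at all times.

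Integrating (4), and then using the Cauchy–Schwarz inequality, we obtain
$$\int_If_i(\hat z_i-z_i)=p_i\hat z_i\big(\theta-1+\exp(-\theta)\big)\le p_i\hat z_i\theta^2\le\hat z_i\int_I\frac{\lambda_i}{p_i}\int_I\frac{f_i^2}{\lambda_i}\le\frac12\int_I\frac{\hat z_if_i^2}{\lambda_i}. \tag{6}$$

*Step 3: the energy inequality.* Let $t$ be any time reached after finitely many refreshes. For each $i$, cut $[0,t]$ at the refreshes of $i$. Sum (6) over the pieces and over $i$, and add the integral of (5). The result is $\int_0^t\langle f,w-z\rangle\le0$.

By (4) we have $\frac{d}{dt}D(u,z)=\langle f,u-z\rangle$. By skew-symmetry, $\langle f,w-u\rangle=\langle F(u),w-u\rangle$. Together with (2), this gives
$$D(u,z(t))+\int_0^t\langle F(u),w-u\rangle\le R\ln n\qquad\text{for all }u\in\Omega. \tag{7}$$

*Step 4: counting refreshes.* By (ii), $\langle F(u^*),w-u^*\rangle=\langle F(u^*),w\rangle\ge0$. So (7) gives $D(u^*,z)\le R\ln n$. The inequality $D(u^*,z/2)\ge0$ rearranges to
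$$\langle p,z\rangle\le2D(u^*,z)+2\langle p,u^*\rangle\ln2\le4R\ln n .$$
Thus $\langle p,\hat z\rangle\le11R\ln n$, and (i) gives
$$\sum_i\frac{\lambda_i}{p_i}\le LR+\Delta L\langle p,\hat z\rangle\le12\Delta LR\ln n .$$
Each refresh consumes $1/2$ unit of a clock. Hence at most $24\Delta LRt\ln n$ refreshes have occurred by time $t$. In particular refreshes cannot accumulate, and the process reaches time $T$ within the stated count.

Finally, (7) at $t=T$ gives $\langle F(\bar w),\bar w-u\rangle=\langle F(u),\bar w-u\rangle\le\epsilon$. The operation count is verified in Appendix A. □

## 4. Prox functions for circuits

Fix a circuit game with $m$ gates in total and depth at most $h$. We assume that two numbers are given. The first is a bound $B\in(0,\infty]$ with
$$\sum_j|a_j|x_jy_j\le B\quad\text{on }X\times Y.$$
The second is a number $H\ge h$ such that, in either circuit, at most $H$ gates lie above any one input. We also define
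$$K=\max_{x\in X,\,y\in Y}\Big(\sum_j\sqrt{|a_j|x_jy_j}\Big)^2,$$
which the algorithm does not need to know. By the Cauchy–Schwarz inequality, $K\le mB$.

**4.1. The lifted problem.** We use one variable for each branch, and a multiplier $v_g=v_g^+-v_g^-$ for each flow equation. Let $C$ be the matrix with $\langle\varphi,C\varphi'\rangle=\sum_ja_j\varphi(j)\varphi'(j)$. For $w=(\varphi,v^+,v^-,\varphi',v'^+,v'^-)$ define
$$F(w)=\big(E^Tv-C\varphi',\ \ \delta-E\varphi,\ \ E\varphi-\delta,\ \ E'^Tv'+C^T\varphi,\ \ \delta'-E'\varphi',\ \ E'\varphi'-\delta'\big). \tag{8}$$
Then $F(w)=b+Mw$, where $M$ is skew-symmetric and $\langle b,w\rangle=v_o+v'_{o'}$. The dimension satisfies $6\le n\le4m$. The matrices $E$ and $E'$ have at most four nonzero entries per row and three per column. So every row of $M$ has between one and seven nonzero entries.

Let $\psi,\psi'$ be flows with strategies $x,y$, and let $\pi,\pi'$ be arbitrary rules. The associated *test point* is
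$$u=(\psi,\nu^+,\nu^-,\psi',\nu'^+,\nu'^-),\qquad \nu=V(\pi,a\circ y),\quad \nu'=V'(\pi',-a\circ x), \tag{9}$$
where $\nu^\pm$ and $\nu'^\pm$ are the positive and negative parts of $\nu$ and $\nu'$.

**4.2. Constructing the prox function.** The weights must be large enough for condition (i) of Theorem 3.1, and small enough that all test points lie in $\Omega$. We find such weights in $h$ passes over the circuits.

Start with the uniform rules $\pi^1,\pi'^1$. In pass $t=1,\dots,h$, let $\psi^t,\psi'^t$ be the flows of the current rules, and let $x^t,y^t$ be their strategies. Put $G_t=\sum_j(|a_j|x^t_jy^t_j)^{1/2}$ and
$$r^t_g=\frac1{m\,\psi^t(g)}+\begin{cases}G_t^{-1}\big(|a_j|\,y^t_j/x^t_j\big)^{1/2}&\text{if $g$ is the input gate $j$},\\[2pt] 0&\text{otherwise.}\end{cases} \tag{10}$$
With $V^t=V(\pi^t,r^t)$, update the rule by
$$\pi_e^{t+1}=\pi^t_e\,\frac{r^t_g+\sum_k\gamma(e,k)V^t_k}{V_g^t}\qquad\text{for }e\in g. \tag{11}$$
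Do the same in the second circuit, with $x$ and $y$ exchanged. The definition of $V^t$ shows that $\pi^{t+1}$ is a rule. All probabilities stay positive, and therefore so do all flows.

A bar over a quantity indexed by $t$ denotes its geometric mean over $t=1,\dots,h$. Set
$$\mu=\operatorname{val}(\bar r),\qquad\mu'=\operatorname{val}'(\bar r'),\qquad L=\min\{mB,\ H\bar G^2/h\},\qquad R=16h .$$
The weights of the prox function are
$$p(\varphi_e)=\mu_g\ \text{ for } e\in g,\qquad p(v_g^\pm)=\frac1{L\mu_g}, \tag{12}$$
and likewise in the second circuit.

The update (11) has the form of the Baum–Eagon transformation [2]. Averaging a multiplicative iteration so that its errors telescope is an idea from [6]. The first term of (10) plays the role of the balanced exploration policies of [1].

Our main result is the following.

**Theorem 4.1.** *For every circuit game and every $\epsilon>0$, the local-clock scheme with weights (12), followed by one rounding pass, deterministically computes flows whose strategies form an $\epsilon$-equilibrium. The total number of operations is*
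$$O\Big(mh+\frac{h\log^3m}{\epsilon}\,\min\{mhB,\ HK\}\Big).$$

We divide the argument into three lemmas.

**Lemma 4.2.** *We have $\mu_o\le4$ and $|a_j|\le L\mu_j\mu'_j$ for all $j$. Moreover, for all $\psi\in P$ and $y\in Y$,*
$$\sum_g\mu_g\psi(g)\le4h,\qquad\sum_g\frac{\operatorname{val}_g(|a|\circ y)}{L\mu_g}\le4h. \tag{13}$$
*The same statements hold with the players exchanged.*

**Lemma 4.3.** *Every test point lies in $\Omega$, and the operator (8) satisfies the hypotheses of Theorem 3.1 with $\Delta=7$.*

**Lemma 4.4.** *Let $w\ge0$ satisfy $\langle F(w),w-u\rangle\le\epsilon$ for all test points $u$. Let $\pi,\pi'$ be rules followed by its components $\varphi,\varphi'$. Then the strategies of the flows of $\pi$ and $\pi'$ form an $\epsilon$-equilibrium.*

*Proof of Theorem 4.1.* The weights cost $O(mh)$ operations. By Lemma 4.3 and Theorem 3.1, a point as in Lemma 4.4 is found in $O(m+Lh^2\log^3m/\epsilon)$ operations. Rounding it costs $O(m)$. Finally, $\bar G^2\le K$ gives $hL\le\min\{mhB,HK\}$. □

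**Example 2.** Let both circuits be complete binary trees of max gates on $2^k$ inputs, and let $|a_j|=1$. By symmetry, (11) leaves the uniform rule unchanged. Thus $G_t=1$ and $\bar r_j=1+2^k/m$. With $B=1$ and $H=h=k+1$ we get $L=1$. The scheme makes $O(k^4/\epsilon)$ refreshes, although it has of the order of $2^k$ coordinates. □

*Proof of Lemma 4.2.* By Lemma 2.1(a) and (10), $V^t_o=\sum_gr_g^t\psi^t(g)\le2$.

Fix $e\in g$. The product over $t$ of the ratios in (11) equals $\pi_e^{h+1}/\pi_e^1$, which is at most $2$. The geometric mean is superadditive on nonnegative sequences, so
$$\bar r_g+\sum_k\gamma(e,k)\bar V_k\le2^{1/h}\,\bar V_g .$$
Induction on the height now gives $\mu_g\le2^{\operatorname{ht}(g)/h}\bar V_g$. Hence $\mu_o\le4$, and by symmetry $\mu'_{o'}\le4$. The first inequality in (13) follows from Lemma 2.1(c).

From (10) we have $r^t_jr'^t_j\ge|a_j|/G_t^2$, and therefore
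$$|a_j|\le\bar G^2\,\bar r_j\bar r'_j. \tag{14}$$
Since $\bar G^2\le K\le mB$ and $H\ge h$, we have $\bar G^2\le L$. Also $\bar r\le\mu$ and $\bar r'\le\mu'$. So $|a_j|\le L\mu_j\mu_j'$.

It remains to bound $\Sigma=\sum_g\operatorname{val}_g(|a|\circ y)/\mu_g$, which we do in two ways.

First, let $\psi^0\in P$ be the arithmetic mean of $\psi^1,\dots,\psi^h$. The inequality of the means gives $\mu_g\ge\bar r_g\ge1/(m\psi^0(g))$. By Lemma 2.1(c) and (b),
$$\Sigma\le m\sum_g\psi^0(g)\operatorname{val}_g(|a|\circ y)\le mh\operatorname{val}_o(|a|\circ y)\le mhB .$$

Second, let $\rho_g$ be the sum of $\bar r'_jy_j$ over the inputs $j$ that $g$ lies above. For each such input, (14) gives $|a_j|y_j\le\bar G^2\rho_g\bar r_j$. The function $\operatorname{val}_g$ is monotone and positively homogeneous, and it does not depend on the other inputs. Hence $\operatorname{val}_g(|a|\circ y)\le\bar G^2\rho_g\mu_g$. Summing over $g$ and applying Lemma 2.1(b) to the second circuit, we get
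$$\Sigma\le\bar G^2H\sum_j\bar r_j'y_j\le\bar G^2H\mu'_{o'}\le4H\bar G^2 .$$

The two bounds together give $\Sigma\le4hL$. □

*Proof of Lemma 4.3.* For a test point, Lemma 2.1(b) gives $|\nu_g|\le\operatorname{val}_g(|a|\circ y)$, and similarly for $\nu'$. Applying (13) to both players yields $\langle p,u\rangle\le16h=R$.

We next check (i). For a branch $e\in g$ and a gate $k$ we have $Lp(\varphi_e)p(v_k^\pm)=\mu_g/\mu_k$. If $k=g$, this equals $1=E_{ke}$. Otherwise it is at least $\gamma(e,k)=|E_{ke}|$, by the recursion that defines $\mu$. The same holds for $E'$. The entries of $C$ are covered by $|a_j|\le L\mu_j\mu'_j$. Also,
$$\sum_i|b_i|/p_i=2L(\mu_o+\mu'_{o'})\le16L\le LR .$$

For (ii), take an exact equilibrium $(x^*,y^*)$ and flows with these strategies. By Lemma 2.1(b), there is a test point $u^*$ with these flows and with $\nu=\operatorname{val}(a\circ y^*)$ and $\nu'=\operatorname{val}'(-a\circ x^*)$.

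The first and fourth blocks of $F(u^*)$ are nonnegative by the definition of $\operatorname{val}$. The other blocks vanish by the flow equations. Finally, $\nu_o$ is the value of the game and $\nu'_{o'}$ is its negative, so $\langle b,u^*\rangle=0$. □

*Proof of Lemma 4.4.* Let $x^\circ,y^\circ$ be the strategies of the flows of $\pi,\pi'$. Fix $x\in X$ and $y\in Y$, with flows $\psi,\psi'$. Form the test point (9) from these flows and the rules $\pi,\pi'$.

We have $\langle F(w),w\rangle=v_o+v'_{o'}$. Expanding (8) and using $E\psi=\delta$ and $E'\psi'=\delta'$ gives
$$\langle F(w),w-u\rangle=\Big[\langle\psi,C\varphi'\rangle-\langle\nu',\delta'-E'\varphi'\rangle\Big]-\Big[\langle\varphi,C\psi'\rangle+\langle\nu,\delta-E\varphi\rangle\Big].$$
By Lemma 2.1(a), $\langle\nu,E\varphi\rangle=\langle\varphi,C\psi'\rangle$ and $\langle\nu',E'\varphi'\rangle=-\langle\psi,C\varphi'\rangle$. The right-hand side therefore reduces to $-\nu'_{o'}-\nu_o$. A second use of Lemma 2.1(a) gives
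$$\sum_ja_jx_jy^\circ_j-\sum_ja_jx^\circ_jy_j=-\nu'_{o'}-\nu_o\le\epsilon. \qquad\square$$

**Remark 4.5.** On $\Omega$, the function $d$ has strong convexity parameter $1/R$ in the norm $\sum_ip_i|u_i|$. Its niceness parameter in the sense of [11] is thus at least $1/(R^2\ln n)$. The size of the game has moved into the operator norm $L$. An ordinary gradient method would pay for this with a number of full iterations proportional to $L$. Theorem 3.1 pays only with single-coordinate refreshes. There is no conflict with [22], which concerns regret over rounds with full reward vectors.

## 5. Complexity results

We first remove the dependence on the depth of a complex, and then apply Theorem 4.1 to several descriptions of a game.

**5.1. Shallow circuits for complexes.** The next lemma is a form of Brent's depth reduction [4], organized along heavy paths [21].

**Lemma 5.1.** *A complex $Q$ with at most $n$ sequences, $n\ge2$, is the strategy polytope of a circuit with $O(n)$ gates, depth $O(\log n)$, and $O(\log n)$ gates above each input. The circuit can be built in $O(n\log n)$ operations.*

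*Proof.* Compact convex sets with the same support function are equal. So it suffices to compute $\max_{x\in Q}\langle q,x\rangle$. This equals $W(\emptyset)$, where
$$W(s)=q_s+\sum_{u\in\iota(s)}\max_{s'\in u^+}W(s').$$
Write this recursion as a binary formula in which each $q_s$ occurs once. The *size* of a node is its number of leaves. Joining each internal node to a child of largest size partitions the formula into heavy paths. A path from the root to a leaf uses at most $\log_2n$ other edges.

Consider one heavy path. Suppose the other child of its $i$th internal node has value $y_i$ and size $n_i$. That node acts on the value $t$ of its heavy child by $t\mapsto\max\{\alpha,\beta+t\}$. Here $(\alpha,\beta)=(y_i,0)$ at a max node and $(\alpha,\beta)=(-\infty,y_i)$ at a sum node. Composing an outer map $(\alpha,\beta)$ with an inner map $(\alpha',\beta')$ gives the pair
$$\big(\max\{\alpha,\beta+\alpha'\},\ \beta+\beta'\big).$$

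To compose an interval of these maps, choose an index such that the indices on either side of it carry at most half of the interval's total $\sum n_i$. Treat the two sides recursively, and combine the three pairs in a *block* of $O(1)$ gates. One further block applies the full composition to the leaf at the end of the path.

Throughout, each $\alpha$ is a gate or $-\infty$, and each $\beta$ is a gate or $0$. An operation involving one of these constants returns a constant or a copy of a gate, so the constants need no gates. Give each block its own output gates, inserting copies where necessary. The blocks then form a tree with $O(n)$ nodes, and a gate is used only in its own block and in the parent block. A constant number of further copies per block makes every gate an argument of at most two gates. Delete the gates that do not lead to the output.

If the top of a heavy path has size $n_0$, the value $y_i$ passes through at most $2+\log_2(n_0/n_i)$ blocks of that path. The logarithms telescope along the way from an input to the root. Hence at most $1+3\log_2n$ blocks lie above any input, which also bounds the depth. Finding the splitting indices by scanning costs $O(\log n)$ per node. □

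**5.2. Factored payoff matrices.**

**Theorem 5.2.** *Suppose $A=U_1\operatorname{diag}(a)U_2^T$, where $U_1,U_2$ are nonnegative and have no zero columns. Let*
$$n=|S_1|+|S_2|+\operatorname{nnz}(U_1)+\operatorname{nnz}(U_2),$$
*and let $B$ be a given upper bound for $\langle x,U_1\operatorname{diag}(|a|)U_2^Ty\rangle$ on $Q_1\times Q_2$. Then an $\epsilon$-equilibrium can be computed deterministically in $O(n\log n+nB\log^5n/\epsilon)$ operations.*

*Proof.* The case $a=0$ is trivial. Let $J$ index the columns. Compute $q\mapsto U_1q$ with a balanced tree of copies for each column, a scaling gate for each nonzero entry, and a balanced tree of sums for each row. Feed the result into the circuit of Lemma 5.1 for $Q_1$.

The flows through the gates $(U_1q)_s$ form a realization plan $x$, and every plan arises in this way. The flow through input $j$ is then $(U_1^Tx)_j$. With the same construction for the second player, the circuit game has payoff $\langle x,Ay\rangle$. Now apply Theorem 4.1 with $m=O(n)$ and $h=O(\log n)$. □

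**5.3. Card and dice games.** Fix an integer $k\ge1$. A *comparison game of order $k$* is a sequential game described by its two complexes and a list of terminal public histories $\tau$. Each $\tau$ comes with:

- nonempty sets $I_\tau,I'_\tau$ of private states;
- for each $i\in I_\tau$, a sequence $s_\tau(i)\in S_1$, a weight $\alpha_\tau(i)>0$ and a vector $\xi_\tau(i)\in\mathbb R^k$, and the corresponding primed data for $I'_\tau$;
- a table $\Phi_\tau:\{-1,0,1\}^k\to\mathbb R$.

The leaves correspond to distinct triples $(\tau,i,i')$. Such a leaf has sequences $s_\tau(i)$ and $s'_\tau(i')$, and its payoff times its chance probability is
$$\alpha_\tau(i)\,\alpha'_\tau(i')\,\Phi_\tau\big(\operatorname{sign}(\xi_\tau(i)-\xi_\tau'(i'))\big).$$
This expression must vanish on triples that are not leaves. The size of the description is
$$n=|S_1|+|S_2|+\sum_\tau\big(|I_\tau|+|I'_\tau|\big),$$
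whereas the tree can have $\sum_\tau|I_\tau||I'_\tau|$ leaves.

**Corollary 5.3.** *For $0<\epsilon\le1$, an $\epsilon$-equilibrium of a comparison game of order $k$ with payoffs in $[-1,1]$ can be computed deterministically in $O(n\log^{k+5}n/\epsilon)$ operations.*

*Proof.* We use the decomposition behind range trees [3]. Fix $\tau$. After sorting, we may assume that all coordinates of the vectors $\xi_\tau,\xi'_\tau$ are integers with $\ell=\lceil\log_2n\rceil$ bits.

Label a pair of such integers by their longest common prefix and the sign of their difference. The pairs with a given label form a product set, and each integer is compatible with $\ell+1$ labels on either side. Vectors of $k$ labels therefore partition $I_\tau\times I'_\tau$ into rectangles on which the value of $\Phi_\tau$ is constant. Each private state lies in a side of at most $(\ell+1)^k$ rectangles.

Let $J$ be the set of nonempty rectangles over all $\tau$, and let $a_j$ be the value of $\Phi_\tau$ on $j$. To form column $j$ of $U_1$, add $\alpha_\tau(i)$ in row $s_\tau(i)$ for each $i$ in the first side of $j$. Define $U_2$ from the second sides in the same way. Then $A=U_1\operatorname{diag}(a)U_2^T$. The factors have $O(n\log^kn)$ nonzero entries, and sorting the labels produces them in $O(n\log^{k+1}n)$ operations.

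Because the rectangles are disjoint, $\langle x,U_1\operatorname{diag}(|a|)U_2^Ty\rangle$ is the expected absolute payoff. So Theorem 5.2 applies with $B=1$. □

**Example 3.** Two-player hold'em, with any deck size and any finite betting structure, has order $5$. For hands $\{c_1,c_2\}$ and $\{c_1',c_2'\}$ take
$$\xi=(c_1,c_1,c_2,c_2,\text{strength}),\qquad \xi'=(c_1',c_2',c_1',c_2',\text{strength}').$$
The first four signs detect a shared card, and the last decides a showdown. With $n_{\rm pub}$ public histories and $n_{\rm hand}$ hands we have $n=O(n_{\rm pub}n_{\rm hand})$.

Liar's dice has order $1$. One compares the first player's number of matching dice with the bid minus the second player's number. □

**5.4. Arbitrary sequential games.** For any payoff matrix define
$$K(A)=\max_{x\in Q_1,\,y\in Q_2}\Big(\sum_{s,t}\sqrt{|A_{st}|\,x(s)\,y(t)}\Big)^2 .$$

**Corollary 5.4.** *An $\epsilon$-equilibrium of any sequential game can be computed deterministically in*
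$$O\big(N\log N+K(A)\log^5N/\epsilon\big)$$
*operations. If the payoffs lie in $[-1,1]$, then $K(A)\le\operatorname{nnz}(A)\le N$.*

*Proof.* Use the circuits from the proof of Theorem 5.2, with one input for each nonzero entry of $A$. Each column of $U_1$ and $U_2$ then has a single nonzero entry, equal to $1$. By Lemma 5.1 we can take both $h$ and $H$ of order $\log N$. The circuit game has $K=K(A)$, so Theorem 4.1 with $B=\infty$ gives the bound.

For the last statement, the Cauchy–Schwarz inequality gives $K(A)\le\operatorname{nnz}(A)\max_{x,y}\langle x,|A|y\rangle$. The maximum is at most the largest absolute payoff. □

Thus the factor $\sqrt{\ln|\mathcal V_1|\ln|\mathcal V_2|}$ in (1) can always be replaced by $\log^5N$. When chance is skewed, the coefficient of $1/\epsilon$ can be sublinear in the size of the tree.

**Example 4.** Consider a game of $t$ rounds with payoffs in $[-1,1]$ and any information structure. In each round both players choose among $c$ actions, and then a coin with bias $\beta$ is tossed. The tree has $(2c^2)^t$ leaves.

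The square roots of the move probabilities sum to at most $\sqrt c$ at a player's node, and to $\sqrt\beta+\sqrt{1-\beta}$ at a chance node. By subadditivity of the square root,
$$K(A)\le\Big(c^2\big(1+2\sqrt{\beta(1-\beta)}\big)\Big)^t .$$
For fixed $c$ and $\beta\ne1/2$, this is the number of leaves raised to a power smaller than one. □

**5.5. Strategy spaces given by graphs.** A team that correlates its strategies in advance need not have perfect recall. Its best response can nevertheless be computed by maxima and sums on an acyclic graph, which may be exponentially smaller than the tree obtained by unfolding it [24].

**Corollary 5.5.** *Suppose the two circuits of a circuit game are allowed unbounded fan-in and fan-out. Let them have $n$ gates and wires in total and depth at most $t$. Given a bound $B$ as in Section 4, an $\epsilon$-equilibrium can be computed deterministically in $O(nt\log n+nt^2B\log^5n/\epsilon)$ operations.*

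*Proof.* Replace each large fan-in and fan-out by a balanced binary tree. Then apply Theorem 4.1 with $m=O(n)$ and $h=O(t\log n)$. □

In a team game the inputs are the leaves, and $B$ can be taken to be the largest absolute payoff.

**Remark 5.6.** These bounds are asymptotic and count sequential operations on real numbers. They give nothing new for dense unstructured matrix games. There, randomized variance reduction is faster [5], and $\tilde O(\epsilon^{-2/3})$ matrix-vector products suffice [13]. For very small $\epsilon$, interior-point methods remain preferable. We do not know whether the dependence on depth can be removed for general circuits, as it was for complexes.

## Appendix A. The local-clock algorithm

Distances below refer to the graph that joins $i$ and $k$ when $M_{ik}\ne0$. Besides $\hat z_k$ and the quantities in (3), coordinate $k$ stores a time stamp $t_k$. It also stores its clock $c_k$, its exponent $\theta_k$ and the integral $W_k$ of $w_k$, all as of time $t_k$. To *advance $k$ to time $t$* means to set
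$$\theta_k:=\theta_k+(t-t_k)\frac{f_k}{p_k},\qquad c_k:=c_k+(t-t_k)\frac{\lambda_k}{p_k},\qquad W_k:=W_k+(t-t_k)w_k,$$
and then $t_k:=t$.

**Input:** $M,b,p,R$ as in Theorem 3.1, and $\epsilon>0$.

**Output:** $\bar w\ge0$ with $\langle F(\bar w),\bar w-u\rangle\le\epsilon$ for all $u\in\Omega$.

1. Set $T=R\ln n/\epsilon$, $\hat z=z^0$, and $t_k=c_k=\theta_k=W_k=0$ for all $k$. Compute (3).
2. Build a heap with keys $t_k+(1/2-c_k)p_k/\lambda_k$.
3. While the smallest key $t$, attained at coordinate $i$, is less than $T$:
   - (a) Advance to time $t$ all coordinates within distance two of $i$.
   - (b) Set $\hat z_i:=\hat z_i\exp(-\theta_i)$, and then $\theta_i:=0$ and $c_i:=0$.
   - (c) Recompute $\lambda_k,\hat f_k,w_k$ within distance one of $i$, and then $f_k$ within distance two.
   - (d) Update the keys of these coordinates.
4. Advance all coordinates to time $T$ and return $\bar w=W/T$.

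A change in $\hat z_i$ affects no quantity in (3) other than those recomputed in step 3(c), so the simulation is exact. For constant $\Delta$, each pass through step 3 uses $O(1)$ arithmetic operations and $O(1)$ heap updates. Steps 1, 2 and 4 cost $O(n)$ operations.
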